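\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbf R}
\def\E{\mathbf E}
\def\bp{\mathbf P}
\def\cP{\mathcal P}
\def\cf{\mathcal F}
\def\cH{\mathcal H}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Risk Criteria that Guarantee Pure Nash Equilibria in Nonzero-sum Stochastic Differential Games with Bounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-sensitive stochastic differential games are usually studied with exponential utility. We determine how far this choice can be relaxed. The games are Markovian and nondegenerate, with controlled drift of linear growth, bounded costs and a continuous selector in the generalized Isaacs condition. They are played with pure controls in the weak formulation. Each player minimizes a continuous increasing functional of the law of his total cost. We prove that all such games have a Nash equilibrium point if and only if each functional is supported, at every non-Dirac law, by exactly one exponential certainty equivalent. Otherwise some game with linear drift and quadratic running costs has no $\eps$-equilibrium for small $\eps$. This rules out every expected utility that is neither exponential nor affine, as well as the conditional value at risk. The risk-averse criteria that pass the test are exponential ones whose risk sensitivity is a continuous nonincreasing function of the certainty equivalent itself.
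\end{abstract}

\noindent{\bf Keywords}: risk-sensitive; nonzero-sum stochastic differential games; Nash equilibrium point; law-invariant criteria; backward stochastic differential equations; Skorokhod embedding.
\medskip

\noindent{\bf AMS subject classification:} 49N70; 91A15; 91B16; 60H10.

\section{Introduction}

Consider $N\ge2$ players who act, through controls $u=(u^1,\dots,u^N)$, on the diffusion
\[
dx_t=f(t,x_t,u_t)\,dt+\sigma(t,x_t)\,dB_t,\qquad t\le T.
\]
Player $i$ pays $G^i=\int_0^Th_i(t,x_t,u_t)dt+g^i(x_T)$. His attitude toward risk is described by a functional $\Phi_i$ on probability laws, and he minimizes $\Phi_i(\text{law of }G^i)$. The classical risk-sensitive game is the case where $\Phi_i$ is an exponential certainty equivalent,
\[
\varrho_\theta(\mu)=\theta^{-1}\ln\int e^{\theta y}\mu(dy).
\]
It was treated with backward stochastic differential equations (BSDEs) by El Karoui and Hamad\`ene \cite{EH}, following the risk-neutral work \cite{HLP}. Hamad\`ene and Mu \cite{HM} obtained a Nash equilibrium point for Markovian games with unbounded coefficients under the generalized Isaacs condition. Infinite-horizon exponential games are studied in \cite{GKP,GKPP}.

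The introduction of \cite{HM} starts from a general utility $F$ with risk sensitivity $F''/F'$, and then specializes to the exponential. It is natural to ask whether the existence theory extends to other utilities, or to risk measures such as the conditional value at risk. For a single controller in discrete time, a general utility can be handled by adding the accumulated cost to the state \cite{BR}. For games, we give an exact answer.

Say that $\theta$ supports $\Phi$ at the law $\mu$ if, for all compactly supported laws $\nu$,
\[
\varrho_\theta(\nu)\ge\varrho_\theta(\mu)\quad\Longrightarrow\quad\Phi(\nu)\ge\Phi(\mu).
\]
Theorem \ref{main} concerns continuous increasing criteria, and nondegenerate Markovian games with bounded costs and a continuous Isaacs selector. It states that \emph{all these games have a Nash equilibrium point if and only if each $\Phi_i$ has exactly one supporting $\theta$ at each non-Dirac law}. No convexity, differentiability, cash additivity or time consistency is assumed. When the condition fails, even approximate equilibria are absent from some game with linear drift and quadratic running costs, although its Hamiltonians have a unique equilibrium at every point.

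Theorem \ref{explicit} makes the condition explicit. Among expected utilities, and among cash-additive risk-averse criteria, only the exponential ones and the expectation remain. Among all risk-averse criteria there remains an infinite-dimensional family: the certainty equivalent $c$ solves $c=\varrho_{\vartheta(c)}(\mu)$, with $\vartheta\ge0$ continuous and nonincreasing. For non-constant $\vartheta$ the existence result is, to our knowledge, new.

As in \cite{EH,HM}, controls are pure and adapted to the state. A player neither randomizes privately nor observes the controls of the others, and the negative results refer to this information structure. Our bounded costs and continuous selector are more restrictive than the hypotheses of \cite{HM}, so the existence part does not contain the theorem of that paper.

Let us recall the closest earlier results. K\"uhn \cite{Ku} gave an example of a stopping game with trading that has no equilibrium under a non-exponential utility; see also \cite{KK}. In static games, failure of existence outside expected utility goes back to Crawford \cite{Cr}. Azrieli and Teper \cite{AT} characterized, by quasi-concavity, the preferences that guarantee equilibria under incomplete information. Those static conditions hold for every expected utility, unlike ours. Kupper and Schachermayer \cite{KuS} characterized the entropic risk measure by law invariance and time consistency. The family above consists of implicit utilities in the sense of Dekel \cite{De}. Our proof borrows the price-setting player of Arrow and Debreu \cite{AD} and a second-order condition of Goh's type \cite{Go}. The effect it exploits, a profitable double deviation made possible by hidden wealth, is familiar in contract theory \cite{Ko}.

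Section 2 describes the game and states the results. Section 3 proves existence by a joint fixed point for the risk sensitivities and the solution of a quadratic BSDE system. Section 4 proves the converse. There one player sells changes of drift to the other; we show that equilibrium prices must come from an exponential utility, and then exploit these prices by a Skorokhod embedding. Section 5 describes the admissible criteria.

\section{Statement of the game and of the main results}

\subsection{Risk criteria}

Let $\cP_R$ be the set of probability laws on $[-R,R]$, and let $\cP=\bigcup_R\cP_R$. The weak topology of $\cP_R$ is compact and is metrized by the $1$-Wasserstein distance. We write $\mu\oplus c$ for the translate of $\mu$ by $c$. We write $\mu\preceq\nu$ if $\int Fd\mu\le\int Fd\nu$ for all continuous nondecreasing $F$.

\begin{definition}
A \emph{criterion} is a map $\Phi:\cP\to\R$ such that:
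\begin{description}
\item[(C1)] $\Phi$ is continuous on each $\cP_R$;
\item[(C2)] if $\mu\preceq\nu$ then $\Phi(\mu)\le\Phi(\nu)$, and the inequality is strict if in addition $\mu([b,\infty))=0<\nu([b,\infty))$ for some $b$.
\end{description}
\end{definition}

Expected utilities $\int Fd\mu$, with $F$ continuous and strictly increasing, are criteria. So is the conditional value at risk $a^{-1}\int_{1-a}^1q_\mu(s)ds$, where $0<a<1$ and $q_\mu$ is the quantile function.

By (C2), $c\mapsto\Phi(\mu\oplus c)$ is strictly increasing. Each $\mu$ has a unique \emph{certainty equivalent} $C_\Phi(\mu)$, defined by $\Phi(\delta_{C_\Phi(\mu)})=\Phi(\mu)$. We call $\Phi$ \emph{risk-averse} if $C_\Phi(\mu)$ is always at least the mean of $\mu$, and \emph{cash-additive} if $C_\Phi(\mu\oplus c)=C_\Phi(\mu)+c$.

For real $\theta$ put $e_\theta(y)=(e^{\theta y}-1)/\theta$, with $e_0(y)=y$, and $\varrho_\theta(\mu)=e_\theta^{-1}(\int e_\theta d\mu)$. Put also $\varrho_{-\infty}(\mu)=\min\supp\mu$. The map $\theta\mapsto\varrho_\theta(\mu)$ is continuous on $[-\infty,\infty)$, and strictly increasing unless $\mu$ is a Dirac law. If $\mu_n\to\mu$ in $\cP_R$ and $\theta_n\to\theta\in[-\infty,\infty)$, then
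\begin{equation}\label{usc}
\limsup_n\varrho_{\theta_n}(\mu_n)\le\varrho_\theta(\mu).
\end{equation}
Indeed there is convergence when $\theta$ is real, and for $\theta=-\infty$ one compares with a fixed real parameter. Define
\[
\Theta_\Phi(\mu;c)=\big\{\theta\in[-\infty,\infty):\ \Phi(\nu)\ge c\text{ for all }\nu\in\cP\text{ with }\varrho_\theta(\nu)\ge\varrho_\theta(\mu)\big\},
\]
and $\Theta_\Phi(\mu)=\Theta_\Phi(\mu;\Phi(\mu))$. If $\mu$ is not a Dirac law, then $-\infty\notin\Theta_\Phi(\mu)$, because $\Phi(\delta_{\min\supp\mu})<\Phi(\mu)$. Moreover
\begin{equation}\label{dagger}
\theta\in\Theta_\Phi(\mu;c)\ \text{ and }\ \Phi(\nu)\le c\quad\Longrightarrow\quad\varrho_\theta(\nu)\le\varrho_\theta(\mu),
\end{equation}
since otherwise a small downward translate of $\nu$ would contradict the definition.

\begin{definition}
A criterion $\Phi$ is \emph{exponentially supported} if $\Theta_\Phi(\mu)$ has exactly one element for every non-Dirac $\mu\in\cP$.
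\end{definition}

Two elementary lemmas will be used repeatedly.

\begin{lemma}\label{closed}
Let $\Phi$ be a criterion and let $\Phi_n:\cP\to\R$ converge pointwise to $\Phi$. Suppose that $\mu_n\to\mu$ in $\cP_R$, $c_n\to c\ge\Phi(\delta_{-R})$, $\theta_n\in\Theta_{\Phi_n}(\mu_n;c_n)$ and $\theta_n\to\theta\in[-\infty,\infty]$. Then $\theta<\infty$ and $\theta\in\Theta_\Phi(\mu;c)$.
\end{lemma}
\begin{proof}
For small $\eps>0$, the law $\nu=(1-\eps)\delta_{-R-1}+\eps\delta_{R+1}$ has $\Phi(\nu)<c$. If $\theta=\infty$, then $\varrho_{\theta_n}(\nu)\to R+1$, so $\Phi_n(\nu)\ge c_n$ for large $n$. This is a contradiction.

Now let $\nu$ satisfy $\varrho_\theta(\nu)\ge\varrho_\theta(\mu)$, and let $\eps>0$. By \eqref{usc}, $\varrho_{\theta_n}(\nu\oplus\eps)\ge\varrho_{\theta_n}(\mu_n)$ for large $n$. Hence $\Phi(\nu\oplus\eps)\ge c$, and we let $\eps\to0$.
\end{proof}

\begin{lemma}\label{mult}
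Let $F,F_0$ be continuous, with $F_0$ strictly increasing, and let $\supp\mu\subset(-R,R)$. Suppose that $\mu$ minimizes $\int Fd\lambda$ among the $\lambda\in\cP_R$ with $\int F_0d\lambda=\int F_0d\mu$. Then, for some $k\in\R$, the function $F-kF_0$ attains its minimum over $[-R,R]$ at every point of $\supp\mu$.

If $\mu$ is not a Dirac law and $F=e_\theta$, then $F_0$ can be neither $e_{\theta_1}$ with $\theta_1\ne\theta$, nor $e_{\theta_1}+e_{\theta_2}$ with $\theta_1\ne\theta_2$.
\end{lemma}
\begin{proof}
The function $a\mapsto\min\{\int Fd\lambda:\lambda\in\cP_R,\ \int F_0d\lambda=a\}$ is convex on $F_0([-R,R])$. Let $k$ be a subgradient at the interior point $\int F_0d\mu$. Then $\mu$ minimizes $\int(F-kF_0)d\lambda$ over $\cP_R$, which is the first claim.

If $\mu$ is not a Dirac law, $F'-kF_0'$ vanishes at two points of $\supp\mu$ and at a point between them. In both listed cases it is a nontrivial combination of at most three exponentials. Such a combination has at most two real zeros.
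\end{proof}

\subsection{The game}

Let $B$ be an $m$-dimensional Brownian motion on $(\Omega,\cf,\bp)$, with augmented filtration $(\cf_t)_{t\le T}$. Let $U_1,\dots,U_N$ be compact metric spaces and $U=\prod_iU_i$. The data are Borel functions $\sigma(t,x)\in\R^{m\times m}$, $f(t,x,u)\in\R^m$, and $h_i(t,x,u),\,g^i(x)\in\R$. The Hamiltonians are
\[
H_i(t,x,p,u)=p\cdot\sigma^{-1}(t,x)f(t,x,u)+h_i(t,x,u),\qquad p\in\R^m.
\]

\noindent\textbf{Assumption (A1).} $\sigma$ is Lipschitz in $x$, uniformly in $t$. It is invertible, and $\sigma$ and $\sigma^{-1}$ are bounded.
\smallskip

\noindent\textbf{Assumption (A2).} $f$ and $h_i$ are continuous in $u$, $|f(t,x,u)|\le C(1+|x|)$, and $h_i,g^i$ are bounded.
\smallskip

\noindent\textbf{Assumption (A3) (generalized Isaacs condition).} There is a Borel map $u^*(t,x,p)\in U$, continuous in $p=(p^1,\dots,p^N)$, such that for all $i$, $(t,x,p)$ and $a\in U_i$,
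\[
H_i\big(t,x,p^i,u^*(t,x,p)\big)\le H_i\big(t,x,p^i,(a,u^{*,-i}(t,x,p))\big).
\]

Let $X^{t,x}$ solve $dX_s=\sigma(s,X_s)dB_s$ from $x$ at time $t$, and put $X=X^{0,x_0}$. An \emph{admissible control} is a progressively measurable $U$-valued process $u$. It is \emph{Markov} if $u_t$ is a Borel function of $(t,X_t)$. Put $b^u_t=\sigma^{-1}f(t,X_t,u_t)$ and
\[
d\bp^u=\zeta^u\,d\bp,\qquad \zeta^u=\exp\Big(\int_0^Tb^u_t\cdot dB_t-\frac12\int_0^T|b^u_t|^2dt\Big).
\]
As in \cite{EH,HM}, $\bp^u$ is a probability, $B^u=B-\int_0^\cdot b^u_tdt$ is a $\bp^u$-Brownian motion, and $X$ has drift $f$ under $\bp^u$. Let $\mu^i(u)$ be the law under $\bp^u$ of
\[
G^i(u)=\int_0^Th_i(t,X_t,u_t)dt+g^i(X_T).
\]
Given criteria $\Phi_1,\dots,\Phi_N$, player $i$ minimizes $J^i(u)=\Phi_i(\mu^i(u))$. The control $u$ is an \emph{$\eps$-equilibrium} if $J^i(u)\le J^i(a,u^{-i})+\eps$ for all $i$ and all progressively measurable $U_i$-valued $a$. It is a \emph{Nash equilibrium point} if this holds with $\eps=0$.

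We call a game satisfying (A1)--(A3) \emph{elementary} if it has the following properties. The $U_i$ are boxes, and $\sigma,f,h_i$ are independent of $x$ and piecewise constant in $t$. The matrix $\sigma$ is diagonal, $f$ is linear in $u$, and $h_i$ is a quadratic form in $u$ that is strictly convex in $u^i$. The $g^i$ are smooth. The point $u^*$ in (A3) is unique, and Lipschitz in $p$.

\begin{theorem}\label{main}
Let $N\ge2$ and let $\Phi_1,\dots,\Phi_N$ be criteria. The following are equivalent.
\begin{description}
\item[(a)] Every game satisfying (A1)--(A3) has a Markov Nash equilibrium point.
\item[(b)] Every elementary game has an $\eps$-equilibrium for every $\eps>0$.
\item[(c)] Each $\Phi_i$ is exponentially supported.
\end{description}
\end{theorem}

\begin{theorem}\label{explicit}
\emph{(i)} Let $\vartheta:\R\to\R$ be continuous and nonincreasing. For each $\mu\in\cP$, the equation $c=\varrho_{\vartheta(c)}(\mu)$ has a unique root $\Phi_\vartheta(\mu)$, and $\Phi_\vartheta$ is an exponentially supported criterion.

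\emph{(ii)} A risk-averse criterion $\Phi$ is exponentially supported if and only if $C_\Phi=\Phi_\vartheta$ for such a function $\vartheta\ge0$. In that case $\Phi$ is cash-additive if and only if $\vartheta$ is constant.

\emph{(iii)} An expected utility $\int Fd\mu$, with $F$ continuous and strictly increasing, is exponentially supported if and only if $F=c_1+c_2e_\theta$ for some $c_1,\theta\in\R$ and $c_2>0$.
\end{theorem}

\begin{corollary}
Suppose that $\Phi_1$ is an expected utility that is neither exponential nor affine, or a cash-additive risk-averse criterion whose certainty equivalent is no $\varrho_\theta$, such as the conditional value at risk. Then, whatever the other criteria are, some elementary game has no $\eps$-equilibrium for small $\eps>0$.
\end{corollary}

\begin{remark}
Uniqueness of the supporting parameter matters. The criterion $\max(\varrho_0+1,\varrho_1)$ has a supporting parameter at every law. It has two wherever $\varrho_1=\varrho_0+1$, so it does not guarantee equilibria.
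\end{remark}

Clearly (a) implies (b). We prove (c)$\Rightarrow$(a) in Section 3 and (b)$\Rightarrow$(c) in Section 4.

\section{Existence of a Nash equilibrium point through BSDEs}

Assume (A1)--(A3). All the laws $\mu^i(u)$ then belong to one $\cP_R$. Convergence \emph{in measure} refers to $dt\otimes d\bp$.

\begin{lemma}\label{stab}
\emph{(i)} If $u_n\to u$ in measure, then $\zeta^{u_n}\to\zeta^u$ in $L^1$ and $\mu^i(u_n)\to\mu^i(u)$.

\emph{(ii)} For any controls $u_n$ and events $E_n$, if $\bp^{u_n}(E_n)\to0$ then $\bp(E_n)\to0$.
\end{lemma}
\begin{proof}
(i) By dominated convergence, $b^{u_n}\to b^u$ in $L^2(dt\otimes d\bp)$ and $G^i(u_n)\to G^i(u)$ in $L^1$. The densities thus converge in probability, hence in $L^1$ by Scheff\'e's lemma.

(ii) We have $\E|\ln\zeta^u|\le C$ uniformly in $u$. So $\bp(E)\le e^M\bp^u(E)+C/M$ for all $M>0$.
\end{proof}

Let $\cH$ be the closed subspace of $L^2(dt\otimes d\bp;\R^m)$ formed by the Borel functions of $(t,X_t)$.

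\begin{proposition}\label{bsde}
To each $i$, each Markov control $u$ and each $\theta\in\R$, one can associate a bounded continuous adapted process $Y$ and a process $Z=Z^i(u,\theta)\in\cH$ such that
\begin{equation}\label{eqbsde}
Y_t=g^i(X_T)+\int_t^T\Big(H_i(s,X_s,Z_s,u_s)+\frac\theta2|Z_s|^2\Big)ds-\int_t^TZ_s\cdot dB_s,
\end{equation}
\begin{equation}\label{energy}
Y_0=\varrho_\theta(\mu^i(u))=\varrho_0(\mu^i(u))+\frac\theta2\,\E^u\!\int_0^T|Z_t|^2dt.
\end{equation}
The map $(u,\theta)\mapsto Z^i(u,\theta)$ is continuous, for convergence in measure of $u$. For each $K$, the set $\{Z^i(u,\theta):u\text{ Markov},\ |\theta|\le K\}$ is relatively compact in $\cH$.
\end{proposition}

\begin{proof}
Constants below are uniform in $u$ and in $|\theta|\le K$.

\paragraph{\emph{Step 1.}}\textit{Construction.} Put $A_t=\int_0^th_i(s,X_s,u_s)ds$ and $\bar Y_t=\E^u[e_\theta(G^i(u)-A_t)|\cf_t]$. Then $\bar Y$ is bounded and $1+\theta\bar Y$ is bounded away from $0$. The process $e_\theta(A_t)+e^{\theta A_t}\bar Y_t$ is a bounded $\bp^u$-martingale. Representing it as an integral against $B^u$ gives
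\[
d\bar Y_t=-\big(\bar Z_t\cdot b^u_t+(1+\theta\bar Y_t)h_i(t,X_t,u_t)\big)dt+\bar Z_t\cdot dB_t,\qquad \E^u\!\int_0^T|\bar Z|^2dt<\infty.
\]
By It\^o's formula, $Y=e_\theta^{-1}(\bar Y)$ and $Z=\bar Z/(1+\theta\bar Y)$ satisfy \eqref{eqbsde} and \eqref{energy}. It\^o's formula for $\bar Y^2$, with localization, gives $\E\int_0^T|\bar Z|^2dt\le C$. Applied to the difference of two such solutions, it then gives
\begin{equation}\label{diff}
\E\int_0^T|\bar Z-\bar Z'|^2dt\le\E|\bar Y_T-\bar Y'_T|^2+C\Big(\E\int_0^T|\bar Y-\bar Y'|^2(1+|X|^2)dt\Big)^{1/2}.
\end{equation}

By the Markov property, $\bar Y_t=V(t,X_t)$, where $V(t,x)$ is the analogous expectation for the system started at $(t,x)$. The integral $\int_t^{t+\delta}\bar Zds$ is the covariation of $\bar Y$ and $B$ on $[t,t+\delta]$. It therefore depends only on $X_t$ and on the later increments of $B$, so its conditional expectation given $\cf_t$ is a function of $X_t$. Dividing by $\delta$ and letting $\delta\to0$ shows that $\bar Z\in\cH$. Hence $Z\in\cH$.

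\paragraph{\emph{Step 2.}}\textit{Continuity and compactness.} Let $u_n\to u$ in measure and $\theta_n\to\theta$. Bayes' formula and Lemma \ref{stab} give $\bar Y^n_t\to\bar Y_t$ in probability for each $t$. By \eqref{diff}, $\bar Z^n\to\bar Z$, and so $Z^n\to Z$, in $\cH$.

For compactness, condition at time $t+\delta$ and remove the drift on $[t,t+\delta]$ by Pinsker's inequality. This gives
\begin{equation}\label{short}
|V(t,x)-\E V(t+\delta,X^{t,x}_{t+\delta})|\le C(1+|x|)\sqrt\delta.
\end{equation}
Under (A1), the Bismut--Elworthy--Li formula \cite{EL}, applied after mollifying $\sigma$ in $x$, gives the standard bound
\[
|\E\varphi(X^{t,x}_{t+\delta})-\E\varphi(X^{t,x'}_{t+\delta})|\le C\|\varphi\|_\infty\,\delta^{-1/2}|x-x'|
\]
for bounded Borel $\varphi$. Taking $\delta=|x-x'|$ shows that the functions $V$ are uniformly $\frac12$-H\"older in $x$ on compact subsets of $[0,T)\times\R^m$. By \eqref{short} they are then equicontinuous in $(t,x)$ on these sets. So any sequence $(u_n,\theta_n)$ has a subsequence along which $\theta_n$ converges and $V_n$ converges pointwise, including at $T$, where $V_n=e_{\theta_n}(g^i)$. By \eqref{diff}, $\bar Z^n$, and hence $Z^n$, converges in $\cH$.
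\end{proof}

For $z\in\cH^N$, let $u[z]$ be the Markov control $u^*(t,X_t,z_t)$. By (A3), it is continuous in $z$ for convergence in measure.

\begin{lemma}\label{verif}
If $u=u[z]$ and $z^i=Z^i(u,\theta)$, then $\varrho_\theta(\mu^i(u))\le\varrho_\theta(\mu^i(a,u^{-i}))$ for every control $a$ of player $i$.
\end{lemma}
\begin{proof}
Let $u'=(a,u^{-i})$ and $S_t=Y_t+\int_0^th_i(s,X_s,u'_s)ds$. By \eqref{eqbsde},
\[
de_\theta(S_t)=e^{\theta S_t}\Big[\big(H_i(t,X_t,z^i_t,u'_t)-H_i(t,X_t,z^i_t,u_t)\big)dt+z^i_t\cdot dB^{u'}_t\Big].
\]
By (A3), $e_\theta(S)$ is a bounded $\bp^{u'}$-submartingale. It remains to note that $S_0=\varrho_\theta(\mu^i(u))$ and $S_T=G^i(u')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (c)$\Rightarrow$(a)]
Supporting parameters may tend to $-\infty$ near Dirac laws. We therefore truncate them and then remove the truncation. Write $\Theta_i=\Theta_{\Phi_i}$.

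\paragraph{\emph{Step 1.}}\textit{A fixed point.} At a Dirac law, $\Theta_i$ contains $-\infty$ by (C2), and it is an interval because $\varrho_\theta$ is nondecreasing in $\theta$. Elsewhere it is a singleton. By Lemma \ref{closed}, its graph is closed in $\cP_R\times[-\infty,\infty]$. Let $\pi_n$ be the projection onto $[-n,n]$. On $\cH^N\times[-n,n]^N$ consider the correspondence
\[
(z,\theta)\longmapsto\big\{(Z^i(u[z],\theta^i))_{i\le N}\big\}\times\prod_i\pi_n\big(\Theta_i(\mu^i(u[z]))\big).
\]
Its values are nonempty and convex. By Proposition \ref{bsde} and Lemma \ref{stab}, its graph is closed and its range is relatively compact. The Kakutani--Fan--Glicksberg theorem, on the closed convex hull of the range, gives a fixed point $(z_n,\theta_n)$. With $u_n=u[z_n]$ and $\mu^i_n=\mu^i(u_n)$, this means
\[
z^i_n=Z^i(u_n,\theta^i_n),\qquad\theta^i_n=\pi_n(\hat\theta^i_n),\qquad\hat\theta^i_n\in\Theta_i(\mu^i_n).
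\]

\paragraph{\emph{Step 2.}}\textit{Convergence.} Along a subsequence, $\mu^i_n\to\mu^i$ and $\hat\theta^i_n\to\theta^i$ for all $i$. Then $\theta^i_n\to\theta^i$, and $\theta^i\in\Theta_i(\mu^i)$ by Lemma \ref{closed}. We claim that, along a further subsequence,
\begin{equation}\label{claim}
z^i_n\text{ converges in measure to some }z^i\in\cH,\qquad k_n:=\varrho_{\theta^i_n}(\mu^i_n)\to\varrho_{\theta^i}(\mu^i).
\end{equation}
If $\theta^i$ is real, this follows from Proposition \ref{bsde}.

If $\theta^i=-\infty$, then $\mu^i$ is a Dirac law $\delta_c$. For large $n$ we have $\hat\theta^i_n\le\theta^i_n\le-1$, so $k_n\ge\varrho_{\hat\theta^i_n}(\mu^i_n)$. Therefore $\Phi_i(\delta_{k_n})\ge\Phi_i(\mu^i_n)\to\Phi_i(\delta_c)$, and $\liminf k_n\ge c$. Since also $k_n\le\varrho_0(\mu^i_n)\to c$, we get $k_n\to c$. Now \eqref{energy} gives $\E^{u_n}\int_0^T|z^i_n|^2dt\to0$. By Lemma \ref{stab}(ii), $z^i_n\to0$ in measure. This proves \eqref{claim}.

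\paragraph{\emph{Step 3.}}\textit{The limit is an equilibrium.} Put $u=u[z]$. Then $u_n\to u$ in measure, so $\mu^i=\mu^i(u)$. For any control $a$ of player $i$, Lemmas \ref{stab} and \ref{verif} with \eqref{usc} and \eqref{claim} give
\[
\varrho_{\theta^i}(\mu^i(a,u^{-i}))\ge\limsup_n\varrho_{\theta^i_n}(\mu^i(a,u_n^{-i}))\ge\lim_n\varrho_{\theta^i_n}(\mu^i_n)=\varrho_{\theta^i}(\mu^i(u)).
\]
As $\theta^i\in\Theta_i(\mu^i(u))$, it follows that $J^i(a,u^{-i})\ge J^i(u)$.
\end{proof}

\section{Necessity of exponential support}

\subsection{Laws attainable at exponential prices}

Fix $R>0$. Let $(W_t)_{1\le t\le2}$ be a planar Brownian motion with $W_1=0$. For bounded progressively measurable $\alpha$, let $\bp^\alpha$ be the Girsanov measure under which $W$ has drift $\alpha$. A \emph{test payoff} is a function on $\R^2$ of the form
\[
\gamma(x)=-R\ \text{ if }x_2\le d,\qquad\gamma(x)=\varphi(x_1)\ \text{ if }x_2>d,
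\]
where $d\in\R$ and $\varphi:\R\to(-R,R)$ is an increasing homeomorphism. The laws of the variables $\gamma(W_2)$ are dense in $\cP_R$. Indeed, one can let $d\to-\infty$, and $\varphi(W^1_2)$ can have any atomless law with support $[-R,R]$.

For continuous $F$ and $t<2$,
\begin{equation}\label{prod}
\E F(\gamma(x+W_2-W_t))=F(-R)+Q(t,x_2)\,k_F(t,x_1),
\end{equation}
where
\[
Q(t,x_2)=\bp(x_2+W^2_2-W^2_t>d),\qquad k_F(t,x_1)=\E F(\varphi(x_1+W^1_2-W^1_t))-F(-R).
\]
For $\theta\in\R$ put $Y^\theta_\gamma(t,x)=e_\theta^{-1}\big(\E e_\theta(\gamma(x+W_2-W_t))\big)$.

\begin{lemma}\label{embed}
Let $Y=Y^\theta_\gamma$ and $z=\nabla Y$, and let $\nu\in\cP$ satisfy $\varrho_\theta(\nu)=Y(1,0)$. There are a constant $M$ and a sequence of processes $\alpha$ with the following properties. Each is bounded, is progressively measurable for the filtration of $W$, vanishes near time $2$, and satisfies $|\int_1^2\alpha_t\cdot z(t,W_t)dt|\le M$. The laws under $\bp^\alpha$ of
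\[
\gamma(W_2)-\int_1^2\alpha_t\cdot z(t,W_t)\,dt
\]
converge to $\nu$.
\end{lemma}

\begin{proof}
We have $\partial_tY+\frac12\Delta Y+\frac\theta2|z|^2=0$. Fix $t_1\in(1,2)$. By \eqref{prod}, $z$ is bounded and continuous on $[1,t_1]\times\R^2$. On this set, $z\to0$ and $Y\to-R$ as $x_2\to-\infty$, uniformly in $(t,x_1)$. At the point $x^*=(0,d)$, the vector $z^*(t)=z(t,x^*)$ satisfies $|z^*(t)|\ge c(2-t)^{-1/2}$ with $c>0$. Hence $\int_1^2|z^*|^2dt=\infty$.

Let $\bar W$ be a copy of $W$ and put
\[
S^*_t=Y(1,0)+\int_1^tz^*\cdot d\bar W-\frac\theta2\int_1^t|z^*|^2ds.
\]
This process leaves every bounded interval before time $2$. Also $e_\theta(S^*)$ is a continuous local martingale started at $\int e_\theta d\nu$. The Az\'ema--Yor embedding \cite{AY}, after a time change, gives a stopping time $\tau<2$ of $\bar W$ such that $S^*_\tau$ has law $\nu$ and $S^*$ stays in the convex hull of $\supp\nu$ up to $\tau$.

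For $\ell>0$, let $\Xi_1=0$ and $d\Xi_t=\alpha_tdt+d\bar W_t$, where
\[
\alpha_t=\ell(x^*-\Xi_t)\ \text{ for }t\le\tau\wedge t_1,\qquad\alpha_t=(0,-\ell)\ \text{ for }\tau<t\le t_1,\qquad\alpha_t=0\ \text{ for }t>t_1.
\]
Up to $\tau\wedge t_1$ we have $\bar W=\Xi-\int_1^\cdot\ell(x^*-\Xi)ds$, so $\alpha$ is a nonanticipating functional of $\Xi$. Put $A_t=-\int_1^t\alpha_s\cdot z(s,\Xi_s)ds$ and $S_t=Y(t,\Xi_t)+A_t$. It\^o's formula gives
\[
dS_t=z(t,\Xi_t)\cdot d\bar W_t-\tfrac\theta2|z(t,\Xi_t)|^2dt.
\]

Let $\ell\to\infty$. For $t\in(1,t_1]$, we have $\Xi_t\to x^*$ on $\{t\le\tau\}$ and $\Xi^2_t\to-\infty$ on $\{t>\tau\}$, in probability. So $z(t,\Xi_t)\to z^*(t)\one_{t\le\tau}$ boundedly, and $\sup_{t\le t_1}|S_t-S^*_{t\wedge\tau}|\to0$ in probability. On $\{\tau<t_1\}$ it follows that
\[
\gamma(\Xi_2)+A_2=S_{t_1}+\gamma(\Xi_2)-Y(t_1,\Xi_{t_1})\longrightarrow S^*_\tau\quad\text{in probability}.
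\]
With $M=R+1+\max_{y\in\supp\nu}|y|$, the probability that $|A|$ reaches $M$ tends to $0$.

Now switch $\alpha$ off as soon as $|A|$ reaches $M$ or $|\alpha|$ exceeds a large constant $K$. By Girsanov's theorem, the modified $\Xi$ has the law of $W$ under the corresponding measure $\bp^\alpha$. We conclude by choosing $t_1$ close to $2$, then $\ell$ large, then $K$ large.
\end{proof}

\subsection{The test games}

\begin{proposition}\label{key}
Let $\Phi,\Phi_2$ be criteria for which every elementary two-player game has $\eps$-equilibria for all $\eps>0$. Let $\Lambda\subset\cP_R$ be nonempty and convex, and let $c=\inf_\Lambda\Phi$. Then $\bigcap_{\mu\in\Lambda}\Theta_\Phi(\mu;c)\neq\emptyset$.
\end{proposition}

\begin{proof}
By Lemma \ref{closed}, the sets $\Theta_\Phi(\mu;c)$ are compact. So it suffices to find a common point of $\Theta_\Phi(\mu_j;c)$, $j\le k$, when $\mu_1,\dots,\mu_k\in\cP_R$ and $c$ is the minimum of $\Phi$ on their convex hull. By the same lemma and density, we may assume that $\mu_j$ is the law of $\gamma_j(W_2)$ for a test payoff $\gamma_j$.

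We build games in which player 2 quotes a price for drift (Step 1), and obtain prices against which player 1 gains almost nothing (Step 2). Separation replaces $\Phi$ by a smooth utility (Step 3). First and second variations show that this utility and the prices are exponential (Steps 4 and 5). Lemma \ref{embed} then finishes the proof (Step 6).

\paragraph{\emph{Step 1.}}\textit{Construction of the games.} Fix $r\in(0,1)$ until the end of Step 6. Take $m=5$, $T=3$ and $W_t=(B^1_t-B^1_1,B^2_t-B^2_1)$. Player 1 chooses a drift $\beta\in[-L,L]$ for $B^3$ on $[0,1]$ and a drift $\alpha\in\R^2$ for $W$ on $[1,2]$. The resulting measure is $\bp^{\alpha,\beta}=\zeta^\beta\zeta^\alpha\,\bp$, and $\bp^\alpha=\bp^{\alpha,0}$. We introduce three objects.
\begin{itemize}
\item $I\in\{1,\dots,k\}$ is the index $j$ for which $jL/k$ is closest to $B^3_1$. We fix $L$ so large that the constant drift $jL/k$ gives $I=j$ with probability at least $1-r$.
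\item $D$ is an event of probability $1-r$ determined by $B^4_1$.
\item $\eta$ is a function of $B^5_3-B^5_2$ whose law $\psi$ has a $C^\infty$ density, positive exactly on $(-r,r)$.
\end{itemize}
Let $\Pi$ be the closure of the set of vectors $(\bp^{0,\beta}(I=j\,|\,D))_{j\le k}$. For parameters $b,\kappa$, and for $p\in\Pi$ and $s\in[0,1]$, put
\begin{gather*}
\lambda_0=(1-\kappa)\delta_b+\kappa\delta_{-R-2},\qquad\lambda_1=(1-\kappa)\delta_{-b}+\kappa\delta_{R+2},\qquad\lambda_s=(1-s)\lambda_0+s\lambda_1,\\
\pi(p,s)=(1-r)\Big(\sum_jp_j\mu_j\Big)*\psi+r\lambda_s,\qquad\Upsilon(s)=\min_{p\in\Pi}\Phi(\pi(p,s)).
\end{gather*}
For $\kappa=0$ and $b=R+r$, (C2) gives $\Upsilon(1)<\Upsilon(0)$. By continuity we can fix $\kappa\in(0,1)$ and $b\in(R,R+r)$ for which this still holds. Let $\hat s<1$ be the largest $s$ with $\Upsilon(s)\ge\Upsilon(0)$, and put $\hat c=\Upsilon(\hat s)$. Then
\begin{equation}\label{descent}
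\Upsilon(s)<\hat c\qquad\text{for all }s\in(\hat s,1].
\end{equation}
This direction of descent will substitute for differentiability of $\Phi$.

Let $\xi=\gamma_I(W_2)+\eta$ on $D$. On $D^c$, let $\xi$ be a function of $B^4_1$ with conditional law $\lambda_{\hat s}$. Then $|\xi|\le R+2$. Under any $\bp^{0,\beta}$, the law of $\xi$ is some $\pi(p,\hat s)$ with $p\in\Pi$, so its $\Phi$-value is at least $\hat c$.

In the game $\mathcal G_n$, player 1 chooses $(\alpha,\beta)\in[-n,n]^2\times[-L,L]$ and player 2 chooses $v\in[-n^2,n^2]^2$. The costs are
\[
G^1=\xi-\int_1^2\alpha\cdot v\,dt+n^{-3}\int_0^3(|\alpha|^2+\beta^2)\,dt,\qquad G^2=\int_0^3|v+n\alpha|^2dt.
\]
The Hamiltonians have a unique equilibrium, which is Lipschitz in $p$. Indeed $v=-n\alpha$. On $[1,2]$, $\alpha$ is the projection of $-(p^1_1,p^1_2)/(n+2n^{-3})$ onto $[-n,n]^2$. On $[0,1]$, $\beta$ is the projection of $-n^3p^1_3/2$ onto $[-L,L]$. Both vanish at other times.

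The variable $\xi$ is a bounded Borel function of $(W_2,B^3_1,B^4_1,B^5_3-B^5_2)$. Let $\sigma(t)$ be diagonal, with its five entries equal to $1$ on $[1,2]$, $[1,2]$, $[0,1]$, $[0,1]$, $[2,3]$ respectively, and to $\delta>0$ elsewhere. With $x_0=0$, the state $X_3$ tends to the above vector as $\delta\to0$. So $\xi$ is an $L^2$-limit of variables $g(X_3)$, with $g$ smooth and $|g|\le R+2$.

Replace $\xi$ by $g(X_3)$, and take $f$ equal to $\sigma$ times the drift of $B$. This gives an elementary game with the same controls and measures. For fixed $n$ the densities are bounded in $L^2$. By uniform continuity of $\Phi$, the functionals $J^1$ converge uniformly in the controls. Therefore $\mathcal G_n$ has $\eps$-equilibria for all $\eps>0$.

\paragraph{\emph{Step 2.}}\textit{Prices that deter trade.} Fix $n$, and let $(\alpha,\beta,v)$ be an $\eps$-equilibrium of $\mathcal G_n$. Player 2 can obtain $G^2=0$, and $G^2$ is bounded and nonnegative. By (C1) and (C2) for $\Phi_2$, the law of $G^2$ tends to $\delta_0$ as $\eps\to0$. Moreover
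\[
G^1\ge\xi+n\int_1^2|\alpha|^2dt-\int_1^2|\alpha|\,|v+n\alpha|\,dt.
\]
So for a small $\eps\le1/n$, the equilibrium cost of player 1 is at least $\Phi(\rho)-1/n$, where $\rho$ is the law of $\xi+n\int_1^2|\alpha|^2dt$ under $\bp^{\alpha,\beta}$.

Let $\alpha'$ be $\alpha$ switched off when $n\int_1^t|\alpha|^2ds$ reaches $2(R+2)$. The measures $\bp^{\alpha,\beta}$ and $\bp^{\alpha',\beta}$ agree on the event where this level is not reached. On its complement, $\xi+n\int_1^2|\alpha|^2dt\ge R+2$. Hence $\rho$ dominates the law of $\xi$ under $\bp^{\alpha',\beta}$. The relative entropy of $\bp^{\alpha',\beta}$ with respect to $\bp^{0,\beta}$ is at most $(R+2)/n$. Pinsker's inequality and uniform continuity on $\cP_{R+2}$ give $\Phi(\rho)\ge\hat c-o(1)$ as $n\to\infty$.

Let $v_n$ be the control of player 2 in this equilibrium. For any $(\alpha,\beta)$, put $A^n_t=-\int_1^t\alpha\cdot v_n\,ds$, and let $\nu_n(\alpha,\beta)$ be the law of $\xi+A^n_2$ under $\bp^{\alpha,\beta}$. Player 1 gains at most $1/n$ by deviating, and the last term of $G^1$ tends to $0$. So for every $M$,
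\begin{equation}\label{star}
\liminf_n\ \inf\big\{\Phi(\nu_n(\alpha,\beta)):\ |\alpha|\le M,\ |\beta|\le L,\ |A^n_2|\le M\big\}\ge\hat c.
\end{equation}

\paragraph{\emph{Step 3.}}\textit{A separating utility.} Let $\mathcal C_n$ be the set of processes $\alpha$ that vanish outside $[1,2]\times D$ and satisfy $|\alpha|(1+|v_n|)\le1$. Let $\mathcal A_n\subset\cP_{R+2}$ be the closure of $\{\nu_n(\alpha,\beta):\alpha\in\mathcal C_n,\ |\beta|\le L\}$. It contains $\pi(p,\hat s)$ for all $p\in\Pi$.

The set $\mathcal A_n$ is convex. To see this, take two controls. Play $0$ on $[0,\delta]$, then follow the first on $E_\delta=\{B^1_\delta>0\}$ and the second on $E_\delta^c$. By Blumenthal's zero-one law, $\E[\one_{E_\delta}\chi]\to\frac12\E\chi$ as $\delta\to0$, for each integrable $\chi$. The change on $[0,\delta]$ alters the densities by $o(1)$ in $L^1$. So the resulting law tends to the midpoint of the two laws.

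Take $s_l\downarrow\hat s$ with $s_l>\hat s$, and $p_l\in\Pi$ attaining $\Upsilon(s_l)$. By \eqref{descent} and \eqref{star}, there are $n_l\to\infty$ such that no $\nu\in\mathcal A_{n_l}$ satisfies $\nu\preceq\pi(p_l,s_l)$. Thus each such $\nu$ has $\int Fd\nu>\int Fd\pi(p_l,s_l)$ for some continuous nondecreasing $F$. We may take $F=0$ on $(-\infty,-R-2]$ and $F=1$ on $[R+2,\infty)$. By compactness, finitely many $F$ suffice. By convexity of $\mathcal A_{n_l}$ and the minimax theorem, one convex combination $F_l$ of them satisfies
\begin{equation}\label{sep}
\int F_l\,d\nu>\int F_l\,d\pi(p_l,s_l)=\int F_l\,d\pi(p_l,\hat s)+r(s_l-\hat s)\big[\kappa-(1-\kappa)(F_l(b)-F_l(-b))\big]
\end{equation}
for all $\nu\in\mathcal A_{n_l}$. The choice $\nu=\pi(p_l,\hat s)$ gives
\begin{equation}\label{nondeg}
F_l(b)-F_l(-b)\ge\kappa.
\end{equation}

Put $\Gamma_l(\alpha)=\E[\zeta^\alpha F_l(\xi+A^{n_l}_2)-F_l(\xi)\,|\,\cf_1]$. Choose $\beta_l$ whose vector in $\Pi$ is within $1/l$ of $p_l$. Then \eqref{sep} gives $\E[\zeta^{\beta_l}\Gamma_l(\alpha)]\ge-o(1)$, uniformly in $\alpha\in\mathcal C_{n_l}$. For $E\in\cf_1$ we have $\Gamma_l(\alpha\one_E)=\one_E\Gamma_l(\alpha)$. Taking $E=\{\Gamma_l(\alpha)<0\}$, we get $\E[\zeta^{\beta_l}\Gamma_l(\alpha)^-]\le o(1)$. Since $|\Gamma_l|\le1$ and $\E[1/\zeta^{\beta_l}]\le e^{L^2}$, the Cauchy--Schwarz inequality yields
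\begin{equation}\label{gam}
\E\,\Gamma_l(\alpha)\ge-o(1),\qquad\text{uniformly in }\alpha\in\mathcal C_{n_l}.
\end{equation}

The functions $\tilde F_l(y)=\E F_l(y+\eta)$ have derivatives of every order bounded uniformly in $l$. A subsequence converges uniformly on $\R$ to a smooth nondecreasing function $F$ with bounded derivatives. By \eqref{nondeg} and $b<R+r$,
\begin{equation}\label{nonconst}
F(R)-F(-R)\ge\kappa\min_{|y|\le b}\bp(|\eta-y|<R)>0.
\end{equation}
From now on $n$ runs along the corresponding subsequence of $(n_l)$. As $\eta$ is independent of $\cf_2$, \eqref{gam} becomes
\begin{equation}\label{opt}
\Delta_n(\alpha):=\E^\alpha[\one_DF(\gamma_I(W_2)+A^n_2)]-\E[\one_DF(\gamma_I(W_2))]\ge-o(1),\quad\text{uniformly in }\alpha\in\mathcal C_n.
\end{equation}

\paragraph{\emph{Step 4.}}\textit{First variation: the prices converge.} For $t<2$ put
\[
w^j(t,x,y)=\E F\big(y+\gamma_j(x+W_2-W_t)\big),
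\]
and let $\nabla$ denote the gradient in $x$. By \eqref{nonconst}, $F'$ is positive on a subinterval of $(-R,R)$. So $w^j_y(t,x,0)>0$, and we can define
\[
z^j(t,x)=\nabla w^j(t,x,0)/w^j_y(t,x,0),\qquad z_t=z^I(t,W_t).
\]
Fix $t_1\in(1,2)$. All derivatives of $w^j$ are bounded for $t\le t_1$. If $\alpha\in\mathcal C_n$ vanishes after $t_1$, It\^o's formula gives
\begin{equation}\label{ito}
\Delta_n(\alpha)=\E^\alpha\int_1^{t_1}\alpha_t\cdot\big(\nabla w^I-v_nw^I_y\big)(t,W_t,A^n_t)\,dt.
\end{equation}
Let $d_n=\one_{[1,t_1]\times D}\,(\nabla w^I-v_nw^I_y)(t,W_t,0)/(1+|v_n|)$. This process is bounded uniformly in $n$. For small $\eps$, the control $\alpha=-\eps d_n/(1+|v_n|)$ belongs to $\mathcal C_n$, with $|A^n|\le C\eps$ and $\E|\zeta^\alpha-1|\le C\eps$. So \eqref{opt} and \eqref{ito} give
\[
-o(1)\le\Delta_n(\alpha)\le-\eps\,\E\int_1^{t_1}|d_n|^2dt+C\eps^2,
\]
with $C$ independent of $n$. Letting $n\to\infty$ and then $\eps\to0$ shows that $d_n\to0$ in $L^2$. On $[1,t_1]\times D$ we have $|d_n|=w^I_y(t,W_t,0)\,|z-v_n|/(1+|v_n|)$. Since $t_1$ is arbitrary,
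\begin{equation}\label{price}
v_n\to z\quad\text{in measure on }[1,2)\times D.
\end{equation}

\paragraph{\emph{Step 5.}}\textit{Second variation: the utility is exponential.} Let $\alpha$ vanish outside $[1,t_1]\times D$, with $|\alpha|(1+|z|)$ bounded. Put $A_t=-\int_1^t\alpha\cdot z\,ds$. For small $\eps>0$, the control $\eps\alpha\one_{|v_n-z|\le1}$ belongs to $\mathcal C_n$. Letting $n\to\infty$ in \eqref{opt} and \eqref{ito}, with \eqref{price}, we obtain
\[
\E^{\eps\alpha}\int_1^{t_1}\eps\,\alpha_t\cdot\big(\nabla w^I-z_tw^I_y\big)(t,W_t,\eps A_t)\,dt\ge0.
\]
The expression $\nabla w^I-z_tw^I_y$ vanishes at $y=0$. Dividing by $\eps^2$ and letting $\eps\to0$ therefore gives
\begin{equation}\label{second}
\E\int_1^{t_1}A_t\,\alpha_t\cdot q_t\,dt\ge0,\qquad q_t=\big(\nabla w^I_y-z_tw^I_{yy}\big)(t,W_t,0).
\end{equation}

By \eqref{prod} and \eqref{nonconst}, the second component of $z$ is positive. Let $z^\perp$ be the rotation of $z$ by a right angle. Fix $t_0\in(1,t_1)$ and $K,K'>0$. On $D$, choose
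\[
\alpha=\frac z{1+|z|^2}\ \text{ on }[1,t_0],\qquad\alpha=K(q\cdot z^\perp)\,z^\perp\one_{|W|\le K'}\ \text{ on }(t_0,t_1].
\]
The first part changes the accumulated cost: $A_{t_0}<0$ on $D$. The second part is free of charge: $A_t=A_{t_0}$ for $t\ge t_0$. Dividing \eqref{second} by $K$ and letting $K\to\infty$, we get
\[
\E\Big[A_{t_0}\int_{t_0}^{t_1}(q\cdot z^\perp)^2\one_{|W|\le K'}\,dt\Big]\ge0.
\]
So $q\cdot z^\perp=0$ a.e.\ on $(t_0,t_1)\times D$. Each event $D\cap\{I=j\}$ has positive probability and is independent of $W$. By continuity, $\nabla w^j_y(t,x,0)$ is parallel to $\nabla w^j(t,x,0)$ for all $j$, all $x$ and all $t\in(t_0,t_1)$.

Fix such $j$ and $t$, and write $k_0=k_F(t,\cdot)>0$ and $k_1=k_{F'}(t,\cdot)$ for the payoff $\gamma_j$. By \eqref{prod}, the determinant of the two gradients is $\pm Q\,\partial_{x_2}Q\,(k_0'k_1-k_0k_1')$. Hence $k_1=\theta k_0$ for some real constant $\theta$. Gaussian convolution is injective on bounded continuous functions, so
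\[
F'(y)-F'(-R)=\theta\big(F(y)-F(-R)\big),\qquad|y|\le R.
\]
With \eqref{nonconst}, this gives $F=c_1+c_2e_\theta$ on $[-R,R]$, where $c_2>0$. Consequently $z^j=\nabla Y^\theta_{\gamma_j}$ for every $j$, with the same $\theta$.

\paragraph{\emph{Step 6.}}\textit{Large deviations of player 1.} Fix $j$, and take $\nu$ with $\varrho_\theta(\nu)=\varrho_\theta(\mu_j)$. Let $\beta=jL/k$, and let $p\in\Pi$ be its vector, so that $p_j\ge1-r$. Define
\[
\Phi^{r,j}(\nu')=\Phi\Big((1-r)\Big(p_j\nu'+\sum_{i\ne j}p_i\mu_i\Big)*\psi+r\lambda_{\hat s}\Big),\qquad\nu'\in\cP.
\]
Let $\alpha$ be one of the controls given by Lemma \ref{embed} for $\gamma_j$ and $\nu$, and let $\nu'$ be the law it produces. Apply \eqref{star} to $\beta$ and
\[
\alpha_n=\alpha\,\one_{D\cap\{I=j\}}\one_{|v_n-z|\le1}.
\]
Both $\alpha_n$ and $\alpha_n\cdot v_n$ are bounded uniformly in $n$. By \eqref{price} they converge in measure, on $D\cap\{I=j\}$, to $\alpha$ and $\alpha\cdot z$. Hence $\Phi^{r,j}(\nu')\ge\hat c$. The laws $\nu'$ tend to $\nu$ with uniformly bounded supports, so $\Phi^{r,j}(\nu)\ge\hat c$. By monotonicity this remains true when $\varrho_\theta(\nu)\ge\varrho_\theta(\mu_j)$. Thus
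\[
\theta\in\Theta_{\Phi^{r,j}}(\mu_j;\hat c\wedge c)\qquad\text{for all }j\le k.
\]

Finally let $r\to0$, recalling that $\theta$ and $\hat c$ depend on $r$. Then $\Phi^{r,j}\to\Phi$ pointwise. The laws $\pi(p,\hat s)\in\cP_{R+2}$ approach the convex hull of the $\mu_j$ uniformly, so $\hat c\wedge c\to c$. By Lemma \ref{closed}, any limit point of $\theta$ belongs to every $\Theta_\Phi(\mu_j;c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (b)$\Rightarrow$(c)]
By symmetry it suffices to treat $\Phi=\Phi_1$. An elementary two-player game extends to $N$ players by adding players who influence nobody and pay $\int_0^T|u^i|^2dt$. So Proposition \ref{key} applies. With $\Lambda=\{\mu\}$, it shows that $\Theta_\Phi(\mu)\ne\emptyset$.

Suppose that $\mu$ is not a Dirac law and that $\Theta_\Phi(\mu)$ contains $\theta_1\neq\theta_2$. Both are real. Take $R$ with $\supp\mu\subset(-R,R)$, and put
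\[
F_0=e_{\theta_1}+e_{\theta_2},\qquad\Lambda=\Big\{\lambda\in\cP_R:\int F_0\,d\lambda=\int F_0\,d\mu\Big\}.
\]
Every $\lambda\in\Lambda$ has $\varrho_{\theta_i}(\lambda)\ge\varrho_{\theta_i}(\mu)$ for $i=1$ or $i=2$. Hence $\inf_\Lambda\Phi=\Phi(\mu)$. Proposition \ref{key} gives one $\theta$ that lies in $\Theta_\Phi(\lambda;\Phi(\mu))$ for all $\lambda\in\Lambda$. It is real, since $\mu\in\Lambda$. By \eqref{dagger}, $\varrho_\theta(\mu)\le\varrho_\theta(\lambda)$ for all $\lambda\in\Lambda$. So $\mu$ minimizes $\int e_\theta d\lambda$ over $\Lambda$, which contradicts Lemma \ref{mult}.
\end{proof}

\section{Description of the exponentially supported criteria}

\begin{proof}[Proof of Theorem \ref{explicit}]
\textit{Part (i).} The map $c\mapsto c-\varrho_{\vartheta(c)}(\mu)$ is continuous and strictly increasing. So it has a unique root, which lies in the convex hull of $\supp\mu$. The root is continuous on $\cP_R$ and strictly increasing for $\preceq$, so $\Phi_\vartheta$ is a criterion. Moreover, $\Phi_\vartheta(\nu)\ge c$ if and only if $\varrho_{\vartheta(c)}(\nu)\ge c$. Therefore $\theta=\vartheta(\Phi_\vartheta(\mu))$ belongs to $\Theta_{\Phi_\vartheta}(\mu)$.

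If $\theta_1\ne\theta$ also belonged to this set, with $\mu$ non-Dirac, then $\mu$ would minimize $\int e_\theta d\lambda$ subject to $\int e_{\theta_1}d\lambda=\int e_{\theta_1}d\mu$. Lemma \ref{mult} excludes this.
\medskip

\textit{Part (ii).} If $\vartheta\ge0$, then $\Phi_\vartheta$ is risk-averse and (i) applies. Conversely, let $\Phi$ be risk-averse and exponentially supported. Replacing $\Phi$ by $C_\Phi$ does not change the sets $\Theta_\Phi(\mu)$, so we assume $\Phi=C_\Phi$. For non-Dirac $\mu$, let $\theta(\mu)$ be the supporting parameter. By Lemma \ref{closed} it is continuous on the non-Dirac laws of each $\cP_R$. By \eqref{dagger}, $\varrho_{\theta(\mu)}(\mu)\ge\Phi(\mu)\ge\varrho_0(\mu)$. Hence $\theta(\mu)\ge0$.

\paragraph{\emph{Step 1.}}\textit{$\theta(\mu)$ depends only on $\Phi(\mu)$.} Suppose that $\Phi(\mu_1)=\Phi(\mu_2)=c$ and $\theta_1=\theta(\mu_1)<\theta_2=\theta(\mu_2)$. Choose $\theta_1<\theta_3<\theta_4<\theta_2$. For large $M$ and $0\le\eps\le e^{-\theta_4M}$, put $\nu_\eps=(1-\eps)\mu_1+\eps\delta_M$. Let $s(\eps)\ge0$ be the number for which $\tilde\nu_\eps=\nu_\eps\oplus(-s(\eps))$ has $\Phi$-value $c$. Both $s(\eps)$ and $\theta(\tilde\nu_\eps)$ are continuous in $\eps$, and $\theta(\tilde\nu_0)=\theta_1$. As $M\to\infty$,
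\[
\varrho_\theta(\nu_\eps)=\varrho_\theta(\mu_1)+o(1),\qquad\text{uniformly in }\eps\text{ and in }\theta\in[0,\theta_3].
\]
If $\theta(\tilde\nu_\eps)\le\theta_3$, then \eqref{dagger} at $\tilde\nu_\eps$, tested on $\mu_1$, gives $s(\eps)\le o(1)$. But for $\eps=e^{-\theta_4M}$, \eqref{dagger} at $\mu_2$ gives
\[
s(\eps)\ge\varrho_{\theta_2}(\nu_\eps)-\varrho_{\theta_2}(\mu_2)\ge M(1-\theta_4/\theta_2)-\varrho_{\theta_2}(\mu_2)\longrightarrow\infty.
\]
So for large $M$ the parameter exceeds $\theta_3$ at this endpoint, and $\theta(\tilde\nu_\eps)=\theta_3$ for some $\eps$. For that $\eps$ we have $\varrho_{\theta_3}(\tilde\nu_\eps)\le\varrho_{\theta_3}(\mu_1)+o(1)$. Hence $\Phi(\nu)\ge c$ whenever $\varrho_{\theta_3}(\nu)>\varrho_{\theta_3}(\mu_1)$. By continuity, $\theta_3\in\Theta_\Phi(\mu_1)$, which contradicts uniqueness.

\paragraph{\emph{Step 2.}}\textit{Identification.} By Step 1, $\theta(\mu)=\vartheta(\Phi(\mu))$ for some function $\vartheta\ge0$. Translating a fixed non-Dirac law shows that $\vartheta$ is defined and continuous on $\R$. By \eqref{dagger}, $\varrho_{\vartheta(c)}$ is constant on the non-Dirac laws with $\Phi=c$. These include two-point laws with atoms arbitrarily close to $c$, so the constant is $c$. Thus $\Phi(\mu)=\varrho_{\vartheta(\Phi(\mu))}(\mu)$ for all $\mu$.

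Suppose that $c<c'$ and $\vartheta(c)<\theta<\vartheta(c')$. Put $\nu_M=(1-e^{-\theta M})\delta_c+e^{-\theta M}\delta_M$, and translate it to a law $\tilde\nu_M$ with $\Phi$-value $c$. Since $\varrho_{\vartheta(c)}(\nu_M)\to c$ as $M\to\infty$, the translation tends to $0$. So $\varrho_{\vartheta(c')}(\tilde\nu_M)\to\infty$, whereas \eqref{dagger} bounds it by $c'$. Hence $\vartheta$ is nonincreasing and $\Phi=\Phi_\vartheta$.

If $\Phi$ is cash-additive, then $\theta(\mu\oplus c)=\theta(\mu)$ for all $c$, so $\vartheta$ is constant. The converse is clear.
\medskip

\textit{Part (iii).} Sufficiency is (i) with constant $\vartheta$. For necessity, let $R\ge2$, let $\mu$ be uniform on $[-R+1,R-1]$, and let $\theta$ be its supporting parameter. Then $\mu$ minimizes $\int Fd\lambda$ subject to $\int e_\theta d\lambda=\int e_\theta d\mu$. By Lemma \ref{mult}, $F=c_1+c_2e_\theta$ on $[-R+1,R-1]$, and $c_2>0$ because $F$ is strictly increasing. The three constants are determined by $F$ on $[-1,1]$, so they do not depend on $R$.
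\end{proof}

\end{document}
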